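# A Short Convergence Proof for Time-Domain Decomposition in Mixed-Integer Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hante, Krug, and Schmidt proved that their time-domain decomposition method drives the jumps of the state and of the adjoint to zero for problems with linear dynamics, convex quadratic endpoint costs, and an arbitrary set of control values. They assume that the optimality system and the subproblems are solvable. We give a short proof under the same assumptions. It consists of one sign inequality and one telescoping sum and uses no fixed-point theory. The argument also shows that the jumps are square-summable and of order $o(\ell^{-1/2})$ in iteration $\ell$.

*Key words and phrases.* Mixed-integer optimal control, Time-domain decomposition, Maximum principle, Convergence.

## 1. Problem Setting and Optimality Conditions

We study the linear-quadratic optimal control problem

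$$
\begin{aligned}
\min\quad & \tfrac12 x(t_0)^\top Q_0x(t_0)+q_0^\top x(t_0)+\tfrac12 x(t_{\mathrm f})^\top Q_{\mathrm f}x(t_{\mathrm f})+q_{\mathrm f}^\top x(t_{\mathrm f})+\int_{t_0}^{t_{\mathrm f}}L(u)\,\mathrm dt\\
\text{s.t.}\quad & \dot x=Ax+Bu+c,\quad u(t)\in U\quad\text{a.e. in }(t_0,t_{\mathrm f}),\\
& R_0x(t_0)=c_0,\quad R_{\mathrm f}x(t_{\mathrm f})=c_{\mathrm f}
\end{aligned}
\tag{1}
$$

on a fixed finite horizon. The state $x$ is absolutely continuous with values in $\mathbb R^n$, and the control $u$ is measurable and essentially bounded. The matrices $Q_0$ and $Q_{\mathrm f}$ are symmetric and positive semi-definite, and $L$ is continuous. The set $U\subseteq\mathbb R^m$ is arbitrary, so it may encode integrality constraints. All norms are Euclidean unless stated otherwise.

With an adjoint state $\lambda$, the conditions of Pontryagin's maximum principle [10] in normal form are

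$$
\begin{aligned}
&\dot x=Ax+Bu+c,\quad \dot\lambda=-A^\top\lambda\quad\text{a.e.}, &&\text{(2a)}\\
&u(t)\in\operatorname*{arg\,max}_{v\in U}\,\{\langle\lambda(t),Bv\rangle-L(v)\}\quad\text{a.e.}, &&\text{(2b)}\\
&R_0x(t_0)=c_0,\quad \lambda(t_0)-Q_0x(t_0)-q_0\in\operatorname{range}R_0^\top, &&\text{(2c)}\\
&R_{\mathrm f}x(t_{\mathrm f})=c_{\mathrm f},\quad \lambda(t_{\mathrm f})+Q_{\mathrm f}x(t_{\mathrm f})+q_{\mathrm f}\in\operatorname{range}R_{\mathrm f}^\top. &&\text{(2d)}
\end{aligned}
$$

We call a solution $(x,u,\lambda)$ of (2) with absolutely continuous $x$ and $\lambda$ an *extremal*.

Hante, Krug, and Schmidt [5] approach System (2) by splitting the horizon and exchanging boundary data between neighboring subintervals. The scheme comes from the control of partial differential equations; see Lagnese and Leugering [7] and, for semilinear systems, [6]. The main result of [5], Theorem 2 there, says that the jumps of $x$ and $\lambda$ between the subintervals tend to zero. Its proof expresses the iteration through a fixed-point map, shows in five lemmas that this map satisfies two energy identities and is non-expansive, and applies a theorem of Schaefer [11]. A further computation converts the fixed-point residual into the jumps. We are not aware of another proof of this result.

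Our contribution is a direct proof in which the jumps appear as the dissipation term of a single energy balance. Its ingredients have well-known precedents. The sign inequality in Lemma 1 condenses computations from the proofs of Lemmas 1 and 3 in [5], and we prove it in full. Energy estimates for Robin-type interface data go back to P.-L. Lions [8]. The elementary identity (7) is the standard tool for averaged iterations in Hilbert spaces [1, 3], and it is classical that such arguments only require comparison with a fixed point [4]. For relaxed Robin–Schwarz methods, the identity is used in [2, 9]. We apply it at each interface to the errors in $x\pm\gamma\lambda$, where $\gamma$ is the weight parameter of the method. This makes the fixed-point map, its non-expansiveness, and Schaefer's theorem unnecessary.

Section 2 recalls the method. Section 3 contains the proof and derives a convergence rate from it. In Section 4, an example shows that the constant in the main estimate is sharp, and Section 5 concludes.

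## 2. Decomposition of the Optimality System and the Iterative Procedure

Fix $K\ge1$ and a partition $t_0<t_1<\dots<t_{K+1}=t_{\mathrm f}$. For a function $y$ with one-sided limits at $t_k$, we denote its jump by

$$[y]_k:=y(t_k^+)-y(t_k^-),\qquad k=1,\dots,K.$$

A *piecewise extremal* is a triple $(x,u,\lambda)$ that satisfies (2), where $x$ and $\lambda$ are absolutely continuous on each subinterval but may jump at $t_1,\dots,t_K$. The method of [5] reads as follows.

---

**Algorithm 1** (Time-domain decomposition [5])

**Require:** $\gamma>0$, $\varepsilon\in(0,1)$, and $\phi^0_{k-1,k},\phi^0_{k,k-1}\in\mathbb R^n$ for $k=1,\dots,K$.

**For** $\ell=1,2,\dots$ **do**

1. Compute a piecewise extremal $(x^\ell,u^\ell,\lambda^\ell)$ such that, for $k=1,\dots,K$,

$$(x^\ell+\gamma\lambda^\ell)(t_k^-)=\phi^{\ell-1}_{k-1,k},\qquad (x^\ell-\gamma\lambda^\ell)(t_k^+)=\phi^{\ell-1}_{k,k-1}.\tag{3}$$

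2. For $k=1,\dots,K$, set

$$
\begin{aligned}
\phi^\ell_{k-1,k}&=\varepsilon\,(x^\ell+\gamma\lambda^\ell)(t_k^-)+(1-\varepsilon)\,(x^\ell+\gamma\lambda^\ell)(t_k^+),\\
\phi^\ell_{k,k-1}&=\varepsilon\,(x^\ell-\gamma\lambda^\ell)(t_k^+)+(1-\varepsilon)\,(x^\ell-\gamma\lambda^\ell)(t_k^-).
\end{aligned}
\tag{4}
$$

---

Step 1 splits into $K+1$ independent systems. On $[t_k,t_{k+1}]$, the system is the maximum principle for the *virtual control problem* of minimizing

$$\frac1{2\gamma}\|x(t_k)-\phi^{\ell-1}_{k,k-1}\|^2+\frac1{2\gamma}\|x(t_{k+1})-\phi^{\ell-1}_{k,k+1}\|^2+\int_{t_k}^{t_{k+1}}L(u)\,\mathrm dt$$

subject to the dynamics and the control constraint. At $t_0$ and $t_{\mathrm f}$, the original endpoint cost and constraint take the place of the penalty term. Each of these problems has a free endpoint, so the maximum principle holds in normal form. Hence, their minimizers provide a valid choice in Step 1, and this is how the step is carried out in [5].

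In the numbering of [5], extremals are the solutions of System (17), Step 1 is System (18), and Step 2 is the update rule (9). The restrictions of $x^\ell$ and $\lambda^\ell$ to $[t_k,t_{k+1}]$ are called $x_k^\ell$ and $\lambda_k^\ell$ there. We make the standing assumption of [5, Section 4].

**Assumption 1.** *An extremal $(\bar x,\bar u,\bar\lambda)$ exists, and Step 1 has a solution in every iteration.*

Neither solution has to be unique, and any solution may be chosen in Step 1.

## 3. Convergence Analysis

The structure of Problem (1) enters only through the following inequality.

**Lemma 1.** *Let $(x,u,\lambda)$ and $(\hat x,\hat u,\hat\lambda)$ be piecewise extremals and let $g:=\langle x-\hat x,\lambda-\hat\lambda\rangle$. Then,*

$$\sum_{k=1}^K[g]_k\le0.$$

*Proof.* We show that $g$ starts non-negative, does not decrease on any subinterval, and ends non-positive. Write $\xi=x-\hat x$ and $\mu=\lambda-\hat\lambda$. By (2a), almost everywhere,

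$$\dot g=\langle A\xi+B(u-\hat u),\mu\rangle-\langle\xi,A^\top\mu\rangle=\langle\lambda-\hat\lambda,B(u-\hat u)\rangle .$$

This is non-negative because (2b), applied to each of the two triples, gives

$$\langle\lambda,B(u-\hat u)\rangle\ \ge\ L(u)-L(\hat u)\ \ge\ \langle\hat\lambda,B(u-\hat u)\rangle .$$

By (2c), the vector $\xi(t_0)\in\ker R_0$ is orthogonal to $\mu(t_0)-Q_0\xi(t_0)\in\operatorname{range}R_0^\top$. Thus, $g(t_0)=\xi(t_0)^\top Q_0\xi(t_0)\ge0$. In the same way, (2d) gives $g(t_{\mathrm f})=-\xi(t_{\mathrm f})^\top Q_{\mathrm f}\xi(t_{\mathrm f})\le0$. Therefore,

$$\sum_{k=1}^K[g]_k=g(t_{\mathrm f})-g(t_0)-\int_{t_0}^{t_{\mathrm f}}\dot g\,\mathrm dt\le0.\qquad\square$$

**Definition 1.** *The errors in iteration $\ell$ are*

$$w^\ell:=(x^\ell-\bar x)+\gamma(\lambda^\ell-\bar\lambda),\qquad z^\ell:=(x^\ell-\bar x)-\gamma(\lambda^\ell-\bar\lambda).$$

*We measure the interface data and the jumps by*

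$$E^\ell:=\sum_{k=1}^K\left(\|w^\ell(t_k^-)\|^2+\|z^\ell(t_k^+)\|^2\right),\qquad J^\ell:=\sum_{k=1}^K\left(\|[x^\ell]_k\|^2+\gamma^2\|[\lambda^\ell]_k\|^2\right).$$

By (3), $E^1$ is the squared distance between the initial data $\phi^0$ and the corresponding values $(\bar x\pm\gamma\bar\lambda)(t_k)$ of the extremal. The last assertion of the following theorem is [5, Theorem 2].

**Theorem 1.** *Under Assumption 1, the iterates of Algorithm 1 for Problem (1) satisfy*

$$\sum_{\ell=1}^\infty J^\ell\le\frac{E^1}{2\varepsilon(1-\varepsilon)}.\tag{5}$$

*In particular, $[x^\ell]_k\to0$ and $[\lambda^\ell]_k\to0$ as $\ell\to\infty$ for all $k=1,\dots,K$.*

*Proof.* Since $\bar x$ and $\bar\lambda$ are continuous, (3) and (4) give

$$
\begin{aligned}
w^{\ell+1}(t_k^-)&=\varepsilon\,w^\ell(t_k^-)+(1-\varepsilon)\,w^\ell(t_k^+),\\
z^{\ell+1}(t_k^+)&=\varepsilon\,z^\ell(t_k^+)+(1-\varepsilon)\,z^\ell(t_k^-).
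\end{aligned}
\tag{6}
$$

Expanding the squares shows that, for all $a,b\in\mathbb R^n$,

$$\|\varepsilon a+(1-\varepsilon)b\|^2-\|a\|^2=(1-\varepsilon)\left(\|b\|^2-\|a\|^2\right)-\varepsilon(1-\varepsilon)\|b-a\|^2.\tag{7}$$

We apply (7) to both lines of (6) and sum over $k$ to obtain

$$E^{\ell+1}-E^\ell=(1-\varepsilon)\sum_{k=1}^K\big[\|w^\ell\|^2-\|z^\ell\|^2\big]_k-\varepsilon(1-\varepsilon)\sum_{k=1}^K\left(\|[w^\ell]_k\|^2+\|[z^\ell]_k\|^2\right).\tag{8}$$

The first sum is non-positive by Lemma 1, because $\|w^\ell\|^2-\|z^\ell\|^2=4\gamma\langle x^\ell-\bar x,\lambda^\ell-\bar\lambda\rangle$. The second sum equals $2J^\ell$ by the parallelogram law, because $\bar x$ and $\bar\lambda$ do not jump. Hence,

$$2\varepsilon(1-\varepsilon)J^\ell\le E^\ell-E^{\ell+1}.$$

Summing over $\ell$ and using $E^{\ell+1}\ge0$ proves (5). $\square$

**Remark 1.** *The range conditions in (2c) and (2d) allow the multipliers of the endpoint constraints to change from one iteration to the next. Moreover, the proof only involves the iterates that are actually computed. It does not need the subproblems to be solvable for any other interface data.*

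The proof of the convergence theorem is now complete. Using the balance (8) once more also gives a rate, a question left open in [5, Section 5.1]. The reasoning is the usual one for averaged iterations; see [3, Theorem 1].

**Corollary 1.** *Under Assumption 1, the sequence $(J^\ell)_\ell$ is non-increasing, and*

$$J^\ell\le\frac{E^1}{2\varepsilon(1-\varepsilon)\,\ell}\quad\text{for all }\ell\ge1,\qquad \ell J^\ell\to0\quad\text{as }\ell\to\infty.$$

*Proof.* Replace the errors $x^\ell-\bar x$ and $\lambda^\ell-\bar\lambda$ in Definition 1 by the increments $x^{\ell+1}-x^\ell$ and $\lambda^{\ell+1}-\lambda^\ell$, and call the resulting quantities $\tilde w^\ell$, $\tilde z^\ell$, and $\tilde E^\ell$. Since $\tilde w^\ell=w^{\ell+1}-w^\ell$ and $\tilde z^\ell=z^{\ell+1}-z^\ell$, they satisfy the linear recursion (6) and hence (8). Lemma 1, applied to two consecutive iterates, then yields $\tilde E^{\ell+1}\le\tilde E^\ell$. By (6), we also have

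$$\tilde w^\ell(t_k^-)=(1-\varepsilon)[w^\ell]_k,\qquad \tilde z^\ell(t_k^+)=-(1-\varepsilon)[z^\ell]_k,$$

so that $\tilde E^\ell=2(1-\varepsilon)^2J^\ell$. Thus, $J^\ell$ is non-increasing. The remaining claims follow from (5) together with

$$\ell J^\ell\le\sum_{i=1}^{\ell}J^i\qquad\text{and}\qquad \ell J^\ell\le2\sum_{i>\ell/2}J^i.\qquad\square$$

**Remark 2.** *The stopping criterion of [5] requires $\|[x^\ell]_k\|_\infty\le\delta_x$ and $\|[\lambda^\ell]_k\|_\infty\le\delta_\lambda$ for all $k$, with tolerances $\delta_x,\delta_\lambda>0$. Under Assumption 1 and with exactly solved subproblems, Corollary 1 shows that it holds as soon as*

$$\ell\ge\frac{E^1}{2\varepsilon(1-\varepsilon)\min\{\delta_x,\gamma\delta_\lambda\}^2}.$$

## 4. A Case Study

Let $n=m=K=1$ and $U=\{0\}$. We take zero costs, the dynamics $\dot x=0$, the initial condition $x(t_0)=0$, and no terminal constraint. The only extremal is zero.

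For the data $(a,b)=(\phi^{\ell-1}_{0,1},\phi^{\ell-1}_{1,0})$, Step 1 gives $(x^\ell,\gamma\lambda^\ell)=(0,a)$ on the first subinterval and $(x^\ell,\gamma\lambda^\ell)=(b,0)$ on the second. Hence, $J^\ell=E^\ell=a^2+b^2$. Step 2 maps $(a,b)$ to

$$\big(\varepsilon a+(1-\varepsilon)b,\ \varepsilon b-(1-\varepsilon)a\big),$$

which implies

$$J^\ell=\big(1-2\varepsilon(1-\varepsilon)\big)^{\ell-1}E^1.$$

Thus, (5) holds with equality for every $\varepsilon\in(0,1)$. For $\varepsilon\in\{0,1\}$, the same formula shows that $J^\ell$ is constant. Neither the constant in (5) nor the restriction to the open interval $(0,1)$ can therefore be improved in general.

## 5. Conclusion

For Problem (1), the maximum condition and the endpoint conditions give a sign to the total jump of the product of the state error and the adjoint error. Under Assumption 1, the relaxation step turns this sign into a telescoping bound on the squared jumps, which proves the convergence theorem of [5]. Like that theorem, our results concern the jumps and do not assert convergence of the controls. They do not cover nonlinear dynamics, for which the inequality of Lemma 1 is not available in general.
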